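# Order-Optimal Conditioning of Isostatic Target Enclosing Formations with Limited Range and Partial Target Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines, up to constant factors, how well conditioned an isostatic target enclosing formation can be. We consider $N$ agents on a circle around an uncontrolled target, with separation angles of comparable size. Exactly $m\ge2$ agents are linked to the target. Two agents may be linked only if their angular distance is at most $\rho$, where $N\rho$ exceeds a large constant. We prove that the best reciprocal condition number of the gain-weighted rigidity Gramian, over all isostatic graphs and all positive gains, has order

$$\min\left\{\rho^6m^4,\ \frac{\rho^2m}{N},\ \frac{N-m+1}{N}\right\}.$$

This order is attained with bounded agent degrees and equal normalized gains. It also determines the best contraction factor of the linearized, sampled gradient law. The answer is not monotone in $m$. At a fixed range, every isostatic design in which all agents sense the target has condition number at least of order $N$, whereas a bounded condition number is possible when half of them do. The constants depend only on the unevenness of the pattern and are not optimized.

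## I. Introduction

In target enclosing, mobile agents surround a moving target in a prescribed angular pattern. Distance-based formation control suits this task because connectivity and collision requirements are themselves constraints on distances. Enclosing with a minimally rigid formation was studied in [2], where it was noted that only a few agents need to sense the target. Prescribed performance laws for distance-based formations were developed in [3], and for higher-order agents in [4].

Recently, Zheng, Hao and Liu [1] gave a prescribed performance enclosing law for unicycles. They link every agent to the target and join consecutive agents in a path, obtaining an isostatic *fan*. They show that deleting the target's columns from the rigidity matrix leaves a matrix $M$ with $MM^T$ positive definite, so the target need not be controlled. Their convergence and input-to-state estimates rest on the least eigenvalue of $MM^T$, whose size is not estimated. They also require every agent to sense the target [1, Remark 4]. As shown below, the fan has condition number at least $(N^2-1)/12$ for every choice of gains.

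Spectral measures of rigidity have been studied in [5]–[8]. Lew, Nevo, Peled and Raz [7] constructed 5-regular frameworks in the plane with a size-independent spectral gap, using linearly many redundant edges. They also showed that generalized stars maximize the gap among minimally rigid graphs, apart from two small exceptions. These graphs have vertices adjacent to all others. Bounds in terms of diameter and connectivity appear in [8]. The invariant in [6]–[8] is optimized over vertex positions. In an enclosing task the positions are prescribed, the links are short, and one vertex is uncontrolled.

This article asks how far any isostatic design can improve on the fan. There are three difficulties. *First*, a limit must hold for all graphs and all gains. *Second*, short chords of a circle are almost collinear, so radial and tangential errors have different scales. *Third*, many parallel routes must share a load without creating a single redundant edge. The contributions below assume comparable separation angles and $N\rho$ above a constant (Assumption 1).

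- We prove three limits on the reciprocal condition number, of orders $\rho^6m^4$, $\rho^2m/N$ and $(N-m+1)/N$. The first two hold even with arbitrarily many redundant edges.
- For every $2\le m\le N$, we construct an isostatic framework with bounded agent degrees that attains the smallest of the three limits up to a constant factor.
- We deduce that linking all agents to the target is order-optimal exactly when $\rho=O(N^{-1/2})$. At longer ranges, leaving on the order of $N\rho^2$ agents unlinked to the target is necessary and sufficient for the optimal order.

*Notations:* The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the parameter $\kappa$ of Assumption 1. We write $X\asymp Y$ if $cY\le X\le CY$. Table I lists the main symbols.

**Table I. Main symbols.**

| Symbol | Meaning |
|---|---|
| $\phi_i$ | desired angle of agent $i$ |
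| $a_i,\ \tau_i$ | radial and tangential displacements |
| $f_e$ | first-order elongation of edge $e$ |
| $E,\ V$ | weighted squared elongation and squared shape error |
| $\Lambda$ | reciprocal condition number |
| $h=2\pi/L$ | angular step of the construction |
| $g_P$ | rigid motion fitted to an edge $P$ |

Sections II and III give the preliminaries and the problem. Section IV constructs the frameworks, and Section V proves the matching bounds. Section VI gives an example, and Section VII concludes.

## II. Preliminaries

### A. Rigidity with an Uncontrolled Target

Put the target, vertex $0$, at the origin and scale the radius to one. Agent $i\in\{1,\dots,N\}$ has desired position $(\cos\phi_i,\sin\phi_i)$. In an undirected graph on these vertices, an edge $(i,0)$ is a *spoke* and an edge between agents is a *chord*. An agent is *sensing* if it has a spoke and *blind* otherwise.

Write the displacement of agent $i$ relative to the target as
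$$z_i=a_i(\cos\phi_i,\sin\phi_i)+\tau_i(-\sin\phi_i,\cos\phi_i).$$
Projection onto the edge directions gives the first-order elongations, up to sign:
$$f_{i0}=a_i,\qquad f_{ij}=(\tau_j-\tau_i)\cos\delta+(a_i+a_j)\sin\delta,\qquad \delta=\frac{\phi_j-\phi_i}{2}.\tag{1}$$
The map $\hat M:z\mapsto(f_e)$ is the matrix $M$ of [1] with each row divided by its edge length. Its kernel contains the *rotations* $a_i=0$, $\tau_i=\omega$.

The target's columns in the rigidity matrix are linear combinations of the other columns, so that matrix has the same rank as $\hat M$. Hence the framework is *isostatic*, meaning minimally and infinitesimally rigid, exactly when it has $2N-1$ edges and $\ker\hat M$ consists of the rotations.

### B. Rigid Motions and Henneberg Additions

Infinitesimal rigid motions correspond to functions $g\in\mathcal T=\operatorname{span}\{1,\cos,\sin\}$ through
$$\tau_i=g(\phi_i),\qquad a_i=-g'(\phi_i).$$
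Denote this displacement by $z_i(g)$. It elongates no chord. The constant functions are the rotations, which elongate no spoke either. Every $g\in\mathcal T$ satisfies
$$g(\phi+\theta)=g(\phi)+g'(\phi)\sin\theta+g''(\phi)(1-\cos\theta).\tag{2}$$

A Henneberg *vertex addition* [9] joins a new vertex to two existing vertices, called its *parents*.

### C. Useful Lemmas

**Lemma 1** ([10]). For all $n\ge1$ and $D\ge3$, there are $n\times n$ permutation matrices $\Pi_1,\dots,\Pi_D$ such that $\|\sum_l\Pi_lx\|\le2\sqrt{D-1}\,\|x\|$ whenever the entries of $x$ sum to zero.

We fix $D=2^{12}$, so that $D^{-1}\sum_l\Pi_l$ has norm at most $1/32$ on such vectors. The next lemma is the classical centroid property of trees.

**Lemma 2.** A tree on $N\ge2$ vertices has a vertex $v$ such that some union $S$ of the components left by deleting $v$ satisfies $N/4\le|S|\le3N/4$.

*Proof.* Let $v$ minimize the sum of distances to all vertices. Each remaining component has at most $N/2$ vertices, since otherwise moving $v$ into it would reduce the sum. Add components until their total size first reaches $N/4$. ∎

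## III. Problem Formulation

### A. The Linearized Loop and Its Conditioning

Let $p_{ij}=p_i-p_j$ be a relative position, $d_{ij}^*$ its desired length, and $v_0$ the target velocity. Once the heading errors have vanished, the law of [1], written for a general graph, gives
$$\dot p_i=v_0-\sum_{j\sim i}\frac{k_{ij}}{\beta_{ij}}\,\sigma_{ij}'(\xi_{ij})\,\sigma_{ij}(\xi_{ij})\,p_{ij},\qquad \xi_{ij}=\frac{\|p_{ij}\|^2-d_{ij}^{*2}}{\beta_{ij}}.$$
Here $k_{ij}>0$ is a gain, $\beta_{ij}$ is a performance function, and $\sigma_{ij}(\xi)=\xi+O(\xi^2)$ is a barrier transformation. With $\beta_{ij}$ at its limiting value, the linearization at the desired formation is
$$\dot z=-Hz,\qquad H=\hat M^T\operatorname{diag}(w_e)\hat M,\qquad w_{ij}=\frac{2k_{ij}d_{ij}^{*2}}{\beta_{ij}(\infty)^2}.\tag{3}$$
The *normalized gains* $w_e$ can be any positive numbers. Define
$$E(z)=\sum_ew_ef_e^2,\qquad V(z)=\min_{\omega\in\mathbb R}\sum_i\|z_i-z_i(\omega)\|^2 .$$
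The second smallest eigenvalue of $H$ is $\lambda_2(H)=\min_{V(z)>0}E(z)/V(z)$. We measure a design by
$$\Lambda=\lambda_2(H)/\lambda_{\max}(H).$$
For an isostatic framework, $1/\Lambda$ is the condition number of the gain-weighted Gramian $\operatorname{diag}(\sqrt{w_e})\,\hat M\hat M^T\operatorname{diag}(\sqrt{w_e})$.

**Remark 1.** Under sample-and-hold with period $T$, the loop (3) becomes $z^+=(I-TH)z$. The worst-case contraction factor of $\sqrt V$ is $\max\{|1-T\lambda_2|,|1-T\lambda_{\max}|\}$. Its minimum over $T$ is $(1-\Lambda)/(1+\Lambda)$. Thus $\Lambda$ limits the progress per update, however large the gains are.

### B. Range and Sensing Constraints

**Assumption 1.** For a fixed $\kappa\ge1$, all $N$ separation angles between consecutive agents lie in $[2\pi/(\kappa N),\,2\pi\kappa/N]$. The range satisfies $C_0/N\le\rho\le\pi$, where $C_0=C_0(\kappa)$ is sufficiently large.

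Under this assumption, an arc of length $\ell\in[4\pi\kappa/N,2\pi]$ contains between $cN\ell$ and $CN\ell$ agents.

**Definition 1.** A graph is *$(\rho,m)$-feasible* if it has exactly $m$ spokes and every chord joins agents at angular distance at most $\rho$.

**Problem 1.** Under Assumption 1 and for $2\le m\le N$, find the order of the supremum $\Lambda^*$ of $\Lambda$ over all isostatic $(\rho,m)$-feasible frameworks and all positive gains. The pattern is given, and the choice of sensing agents is part of the design.

We will show that $\Lambda^*\asymp\Phi$, where
$$\Phi=\min\left\{\rho^6m^4,\ \frac{\rho^2m}{N},\ \frac{N-m+1}{N}\right\}.\tag{4}$$

## IV. Formation Design

We first build small frameworks that copy or average rigid motions. We then arrange them in layers and assemble the layers around the circle. Throughout this section, $w_e=1$.

### A. Scaled Coordinates and Ports

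Let $0<h\le1/3$. The *position* of agent $i$ is $x_i=\phi_i/h$, and integer positions are called *sites*. Its scaled displacement is $y_i=(\tau_i,\alpha_i)$, where $\alpha_i=ha_i$. Let $y_i(g)$ be the scaled form of $z_i(g)$. Then
$$\|z_i-z_i(g)\|\le h^{-1}\|y_i-y_i(g)\|.\tag{5}$$

At position $x$, give $g\in\mathcal T$ the coordinates $(\gamma_0,\gamma_1,\gamma_2)=(g,hg',h^2g'')(hx)$, and let $|g|_x$ be their Euclidean norm. Identity (2) and its derivatives give
$$|g(hx')|\le(1+|x-x'|)^2|g|_x,\qquad h|g'(hx')|\le(1+|x-x'|)\,|g|_x,\qquad |g|_{x+1}\le5|g|_x.\tag{6}$$

Vertices will be given *nominal positions*. Each is then assigned to an agent whose position is within a small tolerance $\nu\le1/4$ of the nominal one.

A *port at site $j$* is a designated edge $P$ of one of two kinds. A displacement $z$ determines its *state* $g_P\in\mathcal T$.

- A *spoke port* is an edge $(u,0)$ with $u$ nominally at $j$. Its state is the constant $\tau_u$.
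- A *chord port* is an edge $(u,v)$ with $u,v$ nominally at $j,j+1$. Its state is defined by $g_P(\phi_u)=\tau_u$, $g_P'(\phi_u)=-a_u$ and $g_P'(\phi_v)=-a_v$.

For a chord port, (2) gives
$$|g_P-\tau_u|_j\le Ch(|a_u|+|a_v|).\tag{7}$$

In scaled coordinates, (1) reads
$$hf_{i0}=\alpha_i,\qquad f_{ij}=(\tau_j-\tau_i)\cos\delta+(\alpha_i+\alpha_j)\frac{\sin\delta}{h},\qquad \delta=\frac{h(x_j-x_i)}2.\tag{8}$$
The two edges of a vertex addition give a $2\times2$ linear system for the new $y_i$. If the parents are agents at $x$ and $x'$, its determinant is $\pm h^{-1}\sin(h(x-x')/2)$. If one parent is the target, it is $\pm\cos\delta$.

All these expressions extend continuously to $h=0$. We call this limit, with every vertex at its nominal position, the *flat model*. In it, a motion with coordinates $\gamma$ at site $0$ becomes the polynomial $G(x)=\gamma_0+\gamma_1x+\gamma_2x^2/2$, acting by $y_i=(G(x_i),-G'(x_i))$.

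### B. Copying and Averaging Modules

A *module* takes $d$ input ports of one kind at site $0$ and performs a fixed finite list of vertex additions, subject to three rules.

1. All nominal positions lie in $[-1,3]$.
2. The parents of each new vertex are two agents with different nominal positions. In a module with spoke inputs, they may instead be an agent and the target.
3. One new edge is the output port. It has the same kind as the inputs and lies at site $0$ or $1$.

A module can be translated to any site, and one port may serve as several of its inputs. The *admissible motions* are the constants for a spoke module and all of $\mathcal T$ for a chord module. For a module $\Gamma$, let $E_\Gamma$ be the sum of $f_e^2$ over its new edges and its input ports.

**Lemma 3.** Fix a module $\Gamma$, and let $h$ and $\nu$ be sufficiently small. There are linear maps $A_1,\dots,A_d$ on the admissible motions, with $\sum_lA_l=I$, such that the following holds. For every displacement with input states $g_l$, every admissible $g$, and every agent $i$ of $\Gamma$,
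$$\Big|g_{\rm out}-\sum_lA_lg_l\Big|_0\le C\sqrt{E_\Gamma},\qquad \|y_i-y_i(g)\|\le C\Big(\sum_l|g_l-g|_0+\sqrt{E_\Gamma}\Big).\tag{9}$$
Here $C$ depends only on $\Gamma$. As $h,\nu\to0$, the matrices of the $A_l$ tend to those of the flat model.

*Proof.* Use the scaled elongations in (8). The state and elongation of a port determine the scaled displacements of its agents, and conversely. Each vertex addition determines the new $y_i$ from those of its parents and two elongations. All these linear systems are invertible in the flat model, and their coefficients are continuous in $h$ and the positions.

Hence every $y_i$, and also $g_{\rm out}$, is a linear function of the input states and scaled elongations. The coefficients are continuous and bounded near the flat model. Let $A_l$ be the coefficient of $g_l$ in $g_{\rm out}$. This proves the first inequality and the last assertion.

The displacement $z(g)$ has zero elongations, and all its states equal $g$. Thus $\sum_lA_l=I$. Applying the coefficient bounds to $z-z(g)$ gives the second inequality. ∎

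A *copier* has one input and an output at site $j\in\{0,1\}$.

- For a spoke $(u,0)$, add $u'$ at $j$ with parents $u$ and $0$. The output is $(u',0)$.
- For a chord $(u,v)$, add $u'$ at $j$ with parents $u,v$. Then add $v'$ at $j+1$, with parents $u'$ and whichever of $u,v$ is not nominally at $j$. The output is $(u',v')$.

A copier has $A_1=I$ by Lemma 3.

**Lemma 4.** For each kind of port and each output site, there is a module with $D$ inputs, called an *averager*, such that $\|A_l-I/D\|\le1/(32D)$ for all $l$ when $h$ and $\nu$ are small. The operator norm is the one induced by $|\cdot|_0$.

*Proof.* Work in the flat model with zero elongations. Associate with agent $i$ the affine function $\psi_i(x)=\tau_i-\alpha_i(x-x_i)/2$. By (8), a chord $(i,j)$ imposes $\psi_i(x_j)=\psi_j(x_i)$. If $i$ moves with $G$, then $\psi_i(x)=G[x_i,x]$, where
$$G[x,x']=\gamma_0+\gamma_1\frac{x+x'}2+\gamma_2\frac{xx'}2$$
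is the polar form of $G$ [11].

Take two inputs with states $G_1,G_2$, and let $0<\eta<1$. Add a vertex at $x'-\eta$ whose parents are the ends of the first input. Add another at $x'+\eta$ whose parents are the ends of the second. These vertices move with $G_1$ and $G_2$, respectively. Finally, add a vertex $i$ at $x$ with these two as parents, and call it an *$(x,x')$-lever*. Since $\psi_i$ is affine,
$$\psi_i(x')=\tfrac12\big(G_1[x,x'-\eta]+G_2[x,x'+\eta]\big)\longrightarrow\tfrac12(G_1+G_2)[x,x']\quad\text{as }\eta\to0.\tag{10}$$

For spoke inputs, add $u$ at position $0$, joined to the target and to a $(2,0)$-lever. The new spoke has state $(G_1+G_2)/2$.

For chord inputs, add $u$ at position $0$, joined to a $(2,0)$-lever and a $(3,0)$-lever. Then add $v$ at position $1$, joined to $u$ and to a $(2,1)$-lever. If $G$ is the state of $(u,v)$, the three lever values in (10) equal
$$G[2,0]=\gamma_0+\gamma_1,\qquad G[3,0]=\gamma_0+\tfrac32\gamma_1,\qquad G[2,1]=\gamma_0+\tfrac32\gamma_1+\gamma_2.$$
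These functionals are independent, so $A_1,A_2\to I/2$ as $\eta\to0$.

Compose the two-input modules in a complete binary tree with $D$ inputs, and append a copier if the output is to lie at site $1$. Then $A_l\to I/D$. Fix $\eta$ so that each error is below $1/(64D)$, and apply the last assertion of Lemma 3. ∎

Only these finitely many modules are used. Fix absolute constants $\nu\le1/4$ and $h_0\le1/3$ for which Lemmas 3 and 4 hold whenever $h\le h_0$. Let $B$ bound the number of vertices that a module adds.

### C. Layers and Chains

A *layer* is a set of ports of one kind at one site. A *chain* is a sequence of layers with sizes $n_k$ and sites $j_k$, where
$$n_0=1,\qquad n_k\le2n_{k-1},\qquad j_k-j_{k-1}\in\{0,1\}.$$
The layers are connected as follows. Take the permutations $\pi_1,\dots,\pi_D$ given by Lemma 1 for $n=n_{k-1}$. Port $p$ of layer $k$ is the output of a new averager. Its inputs are the ports $\pi_l(p\bmod n_{k-1})$, $l=1,\dots,D$, of layer $k-1$.

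A chain therefore arises from a single edge by vertex additions. Define
$$\bar g_k=\frac1{n_k}\sum_{P\in\text{layer }k}g_P,\qquad d_k=\bar g_k-\bar g_{k-1},\qquad S_k=\sum_{P\in\text{layer }k}|g_P-\bar g_k|_{j_k}^2.$$
For an agent $i$ of the chain, let $k(i)$ be the layer feeding the module that created it. Put $k(i)=0$ for the agents of the first port. In all cases $|x_i-j_{k(i)}|\le4$.

**Lemma 5.** Let $E_{\rm ch}$ be the sum of $f_e^2$ over a chain. With $C$ independent of the number and sizes of the layers,
$$\sum_{k\ge1}n_k|d_k|_{j_k}^2\le CE_{\rm ch},\qquad \sum_i\|y_i-y_i(\bar g_{k(i)})\|^2\le CE_{\rm ch}.\tag{11}$$

*Proof.* Let $E_k$ be the sum of $E_\Gamma$ over the averagers producing layer $k$. Each edge is counted a bounded number of times, so $\sum_kE_k\le CE_{\rm ch}$. Put
$$Y_k=\sum_{P\in\text{layer }k}|g_P-\bar g_{k-1}|_{j_k}^2=S_k+n_k|d_k|_{j_k}^2 .$$
Since $\sum_lA_l=I$, each of these averagers satisfies
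$$g_{\rm out}-\bar g_{k-1}=\frac1D\sum_l(g_l-\bar g_{k-1})+\sum_l\Big(A_l-\frac ID\Big)(g_l-\bar g_{k-1})+O\big(\sqrt{E_\Gamma}\big).$$

Take $\ell^2$ norms over the outputs, measured at site $j_{k-1}$. Each residue modulo $n_{k-1}$ occurs at most twice. The first term therefore contributes at most $\sqrt{2S_{k-1}}/32$ by Lemma 1. The second contributes at most the same amount by Lemma 4 and the triangle inequality. Passing to site $j_k$ costs a factor of at most $5$ by (6). As $5\sqrt2/16<1/2$,
$$\sqrt{Y_k}\le\tfrac12\sqrt{S_{k-1}}+C\sqrt{E_k},\qquad\text{so}\qquad Y_k\le\tfrac12S_{k-1}+CE_k.$$
Summing over $k$, and using $S_0=0$ and $S_k\le Y_k$, gives $\sum_kY_k\le CE_{\rm ch}$. This proves the first inequality and also $\sum_kS_k\le CE_{\rm ch}$. The second inequality then follows from (9) with $g=\bar g_{k(i)}$. ∎

We also use layers made by copiers. Suppose every port of a layer is copied the same number of times, producing $n'$ ports. Let $E'$ be the sum of $E_\Gamma$ over these copiers. For a fixed admissible $g$, let $\mu$ and $\mu'$ be the root mean squares of $|g_P-g|$ over the old and new layers, both measured at the old site. Then (9) gives
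$$\mu'\le\mu+C\sqrt{E'/n'}.\tag{12}$$

### D. Assembly of the Framework

Let $L$ be the least power of two with $h=2\pi/L\le\min\{h_0,\rho/5\}$. Then $h\asymp\rho$ and $L\ge16$. Sites that differ by $L$ represent the same angle. Let $W$ be the largest power of two not exceeding $c_1N/L$, where $c_1=c_1(\kappa)$ is fixed in Lemma 6. We build a *skeleton* in one of two ways and then complete it.

*1) Dense sensing: $m\ge L/c_1$.* Let $s$ be the largest power of two not exceeding $c_1m/L$. Let $n$ be the largest power of two with $n\le s$ and $2B(n-1)\le N-m$. Set $2^q=W/s$ if $m\le N/2$, and $q=0$ otherwise. Thus
$$sL\asymp m,\qquad n\asymp\min\{s,\,N-m+1\},\qquad 2^q\asymp N/m.\tag{13}$$

- **i.** At site $0$, build a chain of spoke layers of sizes $1,2,4,\dots,n$.
- **ii.** Keep doubling the layer at site $0$ with copiers until it has $s$ ports. Copy it successively to sites $1,\dots,L-1$. Call the $sL$ ports in the layers of size $s$ the *main ports*.
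- **iii.** For each main port $(u,0)$ at site $j$, add $v$ at $j+1$ with parents $u$ and $0$. From the chord port $(u,v)$, grow a complete binary tree of copiers of depth $q$, all at site $j$.

*2) Sparse sensing: $m<L/c_1$.* If $m\ge5$, let $K$ be the largest power of two not exceeding $\min\{m-1,L/4\}$, and put $J=L/K$. If $m\le4$, put $K=1$ and $J=5L/4$. The angle $\ell=Jh$ satisfies
$$\ell\asymp1/m,\qquad K\ell\le5\pi/2,\qquad \ell\in(0,\pi/2]\cup\{5\pi/2\}.\tag{14}$$

- **i.** For $r=1,\dots,K$, build a chain of chord layers. It opens with a *taper* of sizes $1,2,\dots,W$ at site $(r-1)J$. It advances to site $rJ$ through $J$ layers of size $W$. It closes there with a taper of sizes $W/2,\dots,1$.
- **ii.** Let $u_{r-1}$ and $u_r$ be the first vertices of its first and last ports. Chains $r$ and $r+1$ share the vertex $u_r$, and the chains are otherwise disjoint.
- **iii.** Add spokes at $u_0,\dots,u_K$.

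For $m\le4$, the chain winds one and a quarter times around the circle, so its two spokes are nearly perpendicular.

*3) Completion.* Assign each unused agent to a nearest site, and distribute the agents assigned to a site evenly among its chord ports. An agent given the port $(u,v)$ is added either with parents $u,v$ or with parents $u,0$. Use the second option just often enough to obtain $m$ spokes in total.

**Lemma 6.** For suitable $c_1(\kappa)$ and $C_0(\kappa)$, the construction can be carried out with distinct agents. The resulting graph is $(\rho,m)$-feasible, has $2N-1$ edges, and has agent degrees at most $C$.

*Proof.* The layer sizes in tapers and trees are geometric, so each site carries $O(W)$ modules, with an absolute implied constant. Hence there is an absolute $B_1\ge1$ such that every unit interval of positions, modulo $L$, contains the nominal positions of at most $B_1W$ vertices. Enlarge $B_1$ so that the dense skeleton also has at most $B_1sL$ spokes. Set $c_1=\nu/(\kappa B_1)$, and take $C_0$ large enough that $c_1N/L\ge2$.

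At least $\lfloor2\nu N/(\kappa L)\rfloor\ge B_1W$ agents lie within $\nu$ of any nominal position. Only vertices nominally within $2\nu\le1/2$ of that position compete for them. A greedy assignment of distinct agents therefore succeeds. The skeleton uses at most $B_1WL\le N/2$ agents.

The number of skeleton spokes is at most $B_1sL\le m$ in the dense case and equals $K+1\le m$ in the sparse case. The skeleton also has at most $N-m$ blind agents. This is immediate if $m\le N/2$, which includes the sparse case. If $m>N/2$, then $q=0$ and blind agents occur only in the $2(n-1)$ averagers, so it follows from the choice of $n$. The completion can thus reach exactly $m$ spokes.

Every chord spans an angle of at most $5h\le\rho$. Every site has at least $cN/L$ chord ports and receives at most $CN/L$ unused agents. Every port feeds a bounded number of modules. The agent degrees are therefore bounded.

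A dense skeleton on $N'$ agents grows from one spoke by vertex additions, so it has $2N'-1$ edges. In the sparse case, a chain on $N_r$ agents has $2N_r-3$ edges, and $N'=\sum_rN_r-(K-1)$. The total is $\sum_r(2N_r-3)+K+1=2N'-1$. The completion adds two edges per agent. ∎

## V. Analysis of the Linearized Closed Loop

We first prove limits that hold for every design, and then show that the frameworks of Section IV attain them.

### A. Limits for All Graphs and Gains

**Theorem 1.** Under Assumption 1, every $(\rho,m)$-feasible framework with $m\ge2$ and positive gains satisfies
$$\Lambda\le C\min\{\rho^6m^4,\ \rho^2m/N\},$$
whatever its number of edges. Moreover, for any pattern and any range, every isostatic framework with $m$ spokes and positive gains satisfies
$$\Lambda\le11\,\frac{N-m+1}{N}.$$

*Proof.* Scale the gains so that $\lambda_{\max}(H)=1$. The trace of the $i$th diagonal $2\times2$ block of $H$ is $\sum_{e\ni i}w_e$. Hence
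$$\sum_{e\ni i}w_e\le2\quad\text{for every agent }i.\tag{15}$$
We apply $\Lambda\le E(z)/V(z)$ to three displacements.

*Translating the blind agents.* Set $\tau_i=\sin\phi_i$ for all agents. Set $a_i=-\cos\phi_i$ for blind agents and $a_i=0$ for sensing agents. No spoke is elongated. This displacement differs from the rigid motion $g=\sin$ only in the radial components of the sensing agents. By (1), only chords meeting a sensing agent are elongated, and each has $|f_e|\le\rho$. Thus $E\le2m\rho^2$ by (15).

At least $cN$ agents have $\tau_i\ge1/2$, and at least $cN$ have $\tau_i\le-1/2$. Therefore $V\ge cN$ and $\Lambda\le C\rho^2m/N$.

*Bending a blind arc.* If $m\rho\ge1$, then $\rho^6m^4\ge\rho^2m/N$ and the previous bound suffices. Otherwise, choose an open arc $(\phi_*,\phi_*+\ell)$ of length $\ell=2\pi/m>2\pi\rho$ containing no sensing agent. Fix a smooth $\chi$ supported in $(0,1)$ with $\chi'=1$ on $[1/3,2/3]$. On the arc, put $F(\phi)=\ell\,\chi((\phi-\phi_*)/\ell)$, and extend $F$ by zero to the circle. Set
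$$\tau_i=F(\phi_i),\qquad a_i=-F'(\phi_i).$$
No spoke is elongated.

For a chord with end angles $\theta\pm\delta$, let $U(\delta)=F(\theta+\delta)-F(\theta-\delta)$. Its elongation is $U\cos\delta-U'\sin\delta$. This expression vanishes at $\delta=0$ and has derivative $-(U+U'')\sin\delta$. Since $|U+U''|\le2\delta\|F'+F'''\|_\infty$,
$$|f_e|\le\tfrac23\delta^3\|F'+F'''\|_\infty\le C\rho^3m^2 .$$
Every elongated chord meets one of the at most $CN/m$ agents in the arc. Hence $E\le C(N/m)\rho^6m^4$ by (15). The middle third of the arc contains at least $cN/m$ agents with $a_i=-1$, so $V\ge cN/m$. Therefore $\Lambda\le C\rho^6m^4$.

*Rotating part of the team.* In an isostatic framework, the chords form a connected graph on the agents, since otherwise one component could rotate alone. There are $2N-1-m$ chords, so exactly $N-m$ lie outside a given spanning tree. Apply Lemma 2 to this tree. Set $a=0$, and let $\tau$ be the indicator of $S$.

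Only chords leaving $S$ are elongated, and each has $|f_e|\le1$. Each such chord either meets $v$ or lies outside the tree. Thus $E\le2(N-m+1)$ by (15), while $V=|S|(N-|S|)/N\ge3N/16$. The claim follows from $32/3<11$. ∎

**Remark 2.** For the fan of [1], take $a_i=0$ and $\tau_i=i$. Then (15) gives $E\le N$, while $V=N(N^2-1)/12$. Hence $\Lambda\le12/(N^2-1)$ for all gains. Conversely, under Assumption 1, (1) gives $|\tau_{i+1}-\tau_i|\le C(|f_{i,i+1}|+|f_{i0}|+|f_{i+1,0}|)$. Summing along the path shows that $V\le CN^2E$ for unit gains. The best value for the fan is therefore of order $N^{-2}$.

### B. Attainment of the Limits

**Theorem 2.** Under Assumption 1 and for every $2\le m\le N$, the framework of Section IV is isostatic and $(\rho,m)$-feasible, and its agent degrees are at most $C$. With $w_e=1$, it satisfies $\Lambda\ge c\Phi$. Consequently,
$$\Lambda^*\asymp\min\left\{\rho^6m^4,\ \frac{\rho^2m}{N},\ \frac{N-m+1}{N}\right\}.$$

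*Proof.* We show that for every displacement $z$ there is a constant $\omega$ with
$$\sum_i\|z_i-z_i(\omega)\|^2\le CE/\Phi.\tag{16}$$
This suffices. It shows that $\ker\hat M$ consists of the rotations, so the framework is isostatic by Lemma 6. It also gives $\lambda_2(H)\ge c\Phi$, while the degree bound gives $\lambda_{\max}(H)\le C$. Terms of size $Ch^{-2}E$ are acceptable in (16), because $\Phi\le\rho^2$.

*Step 1: The completion.* Let agent $i$ be added at the port $(u,v)$, and let $F_i$ be the sum of $|f_e|$ over this port and the two new edges. Subtract the rotation $\tau_u$. By (8), the scaled displacements of $u$ and $v$ are then at most $C(h|a_u|+h|a_v|+F_i)$. The system determining $y_i$ has bounded coefficients and a determinant bounded away from zero, so the same bound holds for $i$. By (5),
$$\|z_i-z_i(\omega)\|\le|\tau_u-\omega|+C\big(|a_u|+|a_v|+h^{-1}F_i\big).$$
Each port receives a bounded number of agents. It is therefore enough to prove (16) with the sum restricted to the skeleton.

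*Step 2: Dense sensing.* The states of spoke ports are constants, so their norms do not depend on the site. Let $\omega$ be the mean state of the last layer of the chain, which has size $n$. Within the chain,
$$\sqrt{n_k}\,|\bar g_k-\omega|\le\sum_{l>k}2^{-(l-k)/2}\sqrt{n_l}\,|d_l|.$$
Young's convolution inequality and (11) give $\sum_kn_k|\bar g_k-\omega|^2\le CE$. At most $Cn_k$ agents have $k(i)=k$. The second part of (11) now yields
$$\sum_{i\in\text{chain}}\|y_i-y_i(\omega)\|^2\le CE.\tag{17}$$
By (5), the chain contributes at most $Ch^{-2}E$ to (16).

By (17), the mean of $|g_P-\omega|^2$ over the last layer of the chain is at most $CE/n$. The reciprocals of the sizes of the copied spoke layers sum to at most $1/n+L/s$. Iterating (12) and using the Cauchy–Schwarz inequality bounds the corresponding mean in each of these layers by $C(1/n+L/s)E$. These layers and the last chain layer contain $O(sL)$ ports $(u,0)$ in total. For each of them, $a_u$ is the elongation of the spoke. Summing over these ports gives
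$$\sum_u\|z_u-z_u(\omega)\|^2\le CsL\Big(\frac1n+\frac Ls\Big)E\le C\Big(\frac mn+L^2\Big)E.\tag{18}$$

Now consider the tree grown from a main port $(u,0)$. Let $E_u$ be the sum of $f_e^2$ over this tree, its root $(u,v)$, and the spokes at $u$ and $v$. By (7), the root state differs from the constant $\tau_u$ by at most $C\sqrt{E_u}$. The levels have sizes $2^k$. By (12), the root mean square of $|g_P-\tau_u|$ is thus at most $C\sqrt{E_u}$ on every level. Applying (9) with $g=\tau_u$ and then (5) gives
$$\sum_{i\in\text{tree}}\|z_i-z_i(\omega)\|^2\le C2^q\big(h^{-2}E_u+|\tau_u-\omega|^2\big).$$
This includes $v$, which is the output agent of a spoke copier.

Sum over the main ports and use (13) and (18). The whole skeleton contributes at most
$$C\,\frac Nm\Big(L^2+\frac mn\Big)E\le C\Big(\frac{N}{\rho^2m}+\frac{N}{N-m+1}\Big)E,$$
because $m/n\le C\big(L+m/(N-m+1)\big)$. This proves (16) in the dense case.

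*Step 3: Sparse sensing.* Fix chain $r$ and lift its angles to the real line. Let $E^{(r)}$ be the sum of $f_e^2$ over this chain and its two spokes, so that $\sum_rE^{(r)}\le2E$. Put
$$Q=h^{-2}\big(1+J^3/W\big),\qquad \varepsilon_r=\sqrt{QE^{(r)}}.$$
Let $g$ be the mean state of the first layer of size $W$. For any layer $k$, the difference $\bar g_k-g$ is, up to sign, a sum of increments $d_l$. We bound them by (11) and the Cauchy–Schwarz inequality.

- Increments from a taper occur only if layer $k$ belongs to that taper. They lie at site $j_k$, and their norms sum to at most $C\sqrt{E^{(r)}}$.
- The other increments number at most $J$ and come from layers of size $W$. They lie within $J$ sites of $j_k$, and their norms sum to at most $C\sqrt{JE^{(r)}/W}$.

For $|\phi/h-j_k|\le4$, the first two bounds in (6) therefore give
$$|(\bar g_k-g)'(\phi)|\le C\varepsilon_r,\qquad |(\bar g_k-g)(\phi)|\le CJh\,\varepsilon_r=C\ell\varepsilon_r.\tag{19}$$

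Let $\theta_0$ and $\theta_1$ be the angles of $u_{r-1}$ and $u_r$. The first and last layers are single ports, so their states reproduce the displacements of these two agents exactly. Both agents have spokes, so their radial displacements are at most $\sqrt{E^{(r)}}$ in absolute value. By (19), $|g'(\theta_0)|+|g'(\theta_1)|\le C\varepsilon_r$. Since $g'\in\operatorname{span}\{\cos,\sin\}$,
$$g'(\phi)=\frac{g'(\theta_0)\sin(\theta_1-\phi)+g'(\theta_1)\sin(\phi-\theta_0)}{\sin(\theta_1-\theta_0)}.$$
We have $|\theta_1-\theta_0-\ell|\le h/2$ and $J\ge4$. By (14), the denominator is at least $c\ell$. Hence $|g'|\le C\varepsilon_r$ on $[\theta_0-5h,\theta_1+5h]$, and $g$ varies there by at most $C\ell\varepsilon_r$. Combining this with (19) gives
$$|\bar g_k'(\phi)|\le C\varepsilon_r,\qquad |\bar g_k(\phi)-\tau_{u_{r-1}}|\le C\ell\varepsilon_r\qquad\text{for }|\phi/h-j_k|\le4.\tag{20}$$

In particular, $|\tau_{u_r}-\tau_{u_{r-1}}|\le C\ell\varepsilon_r$. Take $\omega=\tau_{u_0}$. For every layer of every chain, and $\phi$ as in (20),
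$$|\bar g_k(\phi)-\omega|^2\le C\ell^2\Big(\sum_r\varepsilon_r\Big)^2\le C\ell^2KQE\le C\ell QE.\tag{21}$$

Each chain has at most $CWJ\le CN\ell$ agents. Compare each agent with the motion $\bar g_{k(i)}$ using (5) and (11), and then apply (20) and (21). The skeleton contributes at most
$$Ch^{-2}E+CN\ell\sum_r\varepsilon_r^2+CN\ell QE\le C\big(h^{-2}+N\ell Q\big)E.$$
Finally, $J=\ell/h$, $W\asymp Nh$ and $\ell\asymp1/m$, so
$$N\ell Q\le C\Big(\frac{N\ell}{h^2}+\frac{\ell^4}{h^6}\Big)\le C\Big(\frac N{\rho^2m}+\frac1{\rho^6m^4}\Big).$$
This proves (16) in the sparse case. Theorem 1 supplies the matching bound on $\Lambda^*$. ∎

**Corollary 1.** Under Assumption 1, the following hold.

1. Over isostatic $(\rho,m)$-feasible frameworks, constant gains and sampling periods, the infimal contraction factor of the sampled loop (3) is $1-\Theta(\Phi)$.
2. The maximum of $\Lambda^*$ over $m$ has order $\rho^2$. For $m\ge N/2$, one has $\Lambda^*\asymp\min\{\rho^2,(N-m+1)/N\}$. In particular, $m=N$ is order-optimal exactly when $\rho=O(N^{-1/2})$.
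3. For $2\le m\le N/2$, allowing arbitrarily many redundant edges improves $\Lambda^*$ by at most a constant factor.

*Proof.* Part 1 follows from Remark 1. For part 2, note that $\Phi\le\rho^2$ always. If $m\ge N/2$, then $m\rho\ge1$, so the first term of (4) is at least $\rho^2$ and the second has order $\rho^2$. Taking $m=\lceil N/2\rceil$ attains this order. For part 3, the last term of (4) exceeds $1/2$ and affects the minimum only by a constant factor. The other two terms bound every feasible graph by Theorem 1. ∎

**Remark 3.** Compared with [1], the graph and the gains are optimized here, and positive definiteness is replaced by matching bounds. Compared with the bounded-degree frameworks of [7], those above have no redundant edge, use prescribed positions, and respect a range limit. Several ingredients are classical. Theorem 1 uses Rayleigh quotients and a tree separator. The levers in Lemma 4 work like a whiffletree linkage. Cascades of expanders with geometrically changing sizes appear in superconcentrators [12] and in Spielman's codes [13].

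**Remark 4.** A blind agent has no barrier on its distance to the target, and that barrier is one reason for the full sensing required in [1]. Our results concern the position loop linearized at the desired formation. They make no claim about admissible funnel widths, regions of attraction, or the heading loop.

## VI. Illustrative Example

Table II evaluates Theorem 2 and Remark 2 for three ranges as $N\to\infty$, with $m$ rounded to an integer. The entries are proved orders of magnitude, not simulation results.

**Table II. Order of the best condition number.**

| Design | $\rho=C_0/N$ | $\rho=N^{-2/5}$ | $\rho$ fixed |
|---|---|---|---|
| Fan of [1] | $N^2$ | $N^2$ | $N^2$ |
| Optimal, $m=N$ | $N^2$ | $N$ | $N$ |
| Optimal, $m=N-N^{1/5}$ | $N^2$ | $N^{4/5}$ | $N^{4/5}$ |
| Optimal, $m=N/2$ | $N^2$ | $N^{4/5}$ | $1$ |
| Optimal, $m=N^{1/5}$ | $N^{26/5}$ | $N^{8/5}$ | $N^{4/5}$ |
| Optimal, $m=2$ | $N^6$ | $N^{12/5}$ | $N$ |

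At the shortest range, the fan is order-optimal. At $\rho=N^{-2/5}$, each of the three terms of (4) is decisive for some $m$. At a fixed range,
$$\Lambda^*\asymp\frac{\min\{m,\ N-m+1\}}{N},$$
with constants that now also depend on $\rho$. Linking all agents to the target is then no better in order than linking two. An isostatic graph has only $2N-1$ edges, and spending $N$ of them on spokes forces the chords to form a tree.

## VII. Conclusion

For patterns with comparable separation angles and ranges above a constant multiple of the spacing, the best conditioning of an isostatic enclosing formation has been determined up to constant factors. It is limited by three motions: bending of a blind arc, translation of the blind agents, and rotation of part of the team. A construction with bounded agent degrees shows that there is no further obstruction.

Several questions remain. The constants, including the degree bound and $C_0$, are large, so the construction settles the scaling law but is not a practical design for small teams. It would also be useful to quantify the funnel widths that these frameworks tolerate in the nonlinear loop. Finally, directed laws and controllers with memory lie outside the model (3) and may obey different limits.

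## References

[1] B. Zheng, Y. Hao, and L. Liu, "Target enclosing control for nonholonomic multi-agent systems with connectivity maintenance and collision avoidance," arXiv:2509.03168, 2025.

[2] H. Garcia de Marina, B. Jayawardhana, and M. Cao, "Distributed rotational and translational maneuvering of rigid formations and their applications," *IEEE Trans. Robot.*, vol. 32, 2016.

[3] F. Mehdifar, C. P. Bechlioulis, F. Hashemzadeh, and M. Baradarannia, "Prescribed performance distance-based formation control of multi-agent systems," *Automatica*, vol. 119, 2020.

[4] J. Schaa, M. Charitidou, D. V. Dimarogonas, and T. Berger, "Distance-based formation control with prescribed performance for higher-order multi-agent systems," arXiv:2608.12896, 2026.

[5] G. Zhu and J. Hu, "Stiffness matrix and quantitative measure of formation rigidity," in *Proc. IEEE Conf. Decis. Control*, 2009.

[6] T. Jordán and S. Tanigawa, "Rigidity of random subgraphs and eigenvalues of stiffness matrices," *SIAM J. Discrete Math.*, vol. 36, 2022.

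[7] A. Lew, E. Nevo, Y. Peled, and O. E. Raz, "Rigidity expander graphs," arXiv:2304.01306, 2023.

[8] J. F. Presenza, I. Mas, J. I. Giribet, and J. I. Alvarez-Hamelin, "Generalized algebraic connectivity of graphs in Euclidean spaces: Extremal properties and bounds," arXiv:2505.16015, 2025.

[9] T.-S. Tay and W. Whiteley, "Generating isostatic frameworks," *Structural Topology*, vol. 11, 1985.

[10] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families IV: Bipartite Ramanujan graphs of all sizes," *SIAM J. Comput.*, vol. 47, 2018.

[11] L. Ramshaw, "Blossoms are polar forms," *Comput. Aided Geom. Design*, vol. 6, 1989.

[12] N. Pippenger, "Superconcentrators," *SIAM J. Comput.*, vol. 6, 1977.

[13] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.
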